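\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\sprod}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\TV}[1]{\Vert \nabla #1 \Vert_{TV}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Exact solutions of planar total-variation regularized problems are hard to compute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one dimension, total-variation regularized problems with piecewise constant measurement functions are solved exactly by a small convex program. We ask whether the same is true for images, and answer negatively under the exponential time hypothesis. Every 3-SAT formula with $N$ variables can be encoded in a single bounded measurement function on the square, constant on triangles and described by $2^{O(\sqrt N\log N)}$ bits. It follows that, for some $c>0$, no algorithm running in time $n^{c\log n/(\log\log n)^2}$ on inputs of size $n$ can compute the optimal value to a prescribed number of digits, or locate an exact minimizer up to a fixed $L^1$ error. The result on the optimal value also holds for Rudin--Osher--Fatemi denoising. The continuous problem therefore differs in complexity from its usual discretizations, which are solvable in polynomial time.
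\end{abstract}

\section{Introduction}

Let $u$ be an image on $\Omega=]0,1[^2$, and let $b$ be a noisy version of the vector $Au=(\sprod{a_i,u})_{1\le i\le m}$. A standard way to estimate $u$ from $b$, going back to \cite{ROF}, is to solve
\begin{equation}\label{eq:main}
 \inf_{u\in BV(\Omega)} f_b(Au)+\TV{u},
\end{equation}
where $f_b$ is a convex data term and $\TV{u}$ is the isotropic total variation.

In practice, \eqref{eq:main} is replaced by a problem on a mesh. Depending on the scheme, the latter reduces to minimum cuts \cite{Hochbaum} or to a second-order cone program \cite{GY}, and its value can be computed with accuracy $\epsilon$ in time polynomial in its size and in $\log(1/\epsilon)$. The known bounds on the discretization error, however, are powers of the mesh size \cite{CP}. For \eqref{eq:main} itself, they lead to a cost which is exponential in the number of correct digits.

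Flinth and Weiss \cite{FW} showed that the discretization error can be removed altogether for many regularizers $\norm{Lu}_{TV}$ in which $Lu$ is a scalar measure. They proved that a sparse solution exists, and that for suitable measurement functions it is obtained from one or two finite dimensional convex programs. For example, if $L$ is the derivative on an interval and the $a_i$ are piecewise constant, a program with one variable per piece suffices. They single out $L=\nabla$ on $BV(]0,1[^2)$ as the case their theory misses, and close their paper by proposing to extend it.

The structural half of this extension is now known: some solution of \eqref{eq:main} is, up to a constant, a combination of at most $m$ indicator functions of simple sets \cite{Boyer,BC}. The present paper is about the computational half.

\paragraph{Contributions and related works}

We show that the computational half fails, unless the exponential time hypothesis (ETH) is false. It fails for $m=1$, with a bounded measurement function that is constant on triangles, which is the direct analogue of the one-dimensional example above. The obstruction applies to every algorithm. In particular it excludes any procedure that builds polynomially many convex programs and solves each of them in polynomial time. We are not aware of an earlier superpolynomial lower bound for \eqref{eq:main}.

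Several neighbouring problems are tractable, which might have suggested the opposite answer. Cheeger sets of convex polygons are explicit \cite{KL}. For the anisotropic $\ell^1$ total variation, denoising an image that is constant on rectangles is a finite dimensional problem \cite{LMM}. Continuous maximum flows between a boundary source and a boundary sink reduce to shortest paths \cite{Mitchell}, which can be computed for piecewise constant weights with a logarithmic dependence on the accuracy \cite{MP}. This is so even though these paths cannot be expressed by radicals \cite{DeCarufel}. For \eqref{eq:main}, the gridless algorithm of De Castro, Duval and Petit \cite{DDP} calls an oracle for the weighted Cheeger problem, which they approximate by a grid step followed by a local optimization. Our lower bound concerns this Cheeger problem, posed in the square.

The proof builds a layered image in which the energy of the best level line, as a function of its height, oscillates superpolynomially many times. The main new ingredient is a way to multiply the frequency of these oscillations by $d$ with only $O(\log d)$ copies of the previous construction (Lemmas \ref{lem:harmonics} and \ref{lem:multiply}). Recursions of a similar shape occur in Carstensen's lower bound for parametric shortest paths \cite{Carstensen,GR}, and Canny and Reif \cite{CR} used families of nearly tied paths to prove hardness of shortest paths in three dimensions. The encoding of formulas by primes and sparse trigonometric polynomials is due to Plaisted \cite{Plaisted}. The flows with which we certify optimality are those of Strang \cite{Strang}.

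\section{Main results}

\subsection{Notation}

Points of $\Omega$ are written $(t,x)$, with $t$ horizontal. The total variation is taken in the open square, $P(E)=\TV{\mathbf 1_E}$ is the relative perimeter, and $\sprod{a,u}=\int_\Omega au$. See \cite{AFP} for background. A norm without subscript is a supremum norm, and logarithms are in base two.

A \emph{polygonal image} is a function which is constant on each triangle of a finite partition of $\Omega$, all vertices and values being rational. The \emph{size} of an input is its number of bits. In particular, a rational accuracy $\epsilon$ counts for at least $\log(1/\epsilon)$ bits.

A \emph{formula} is a conjunction of at most $8N^3$ clauses in the Boolean variables $z_1,\dots,z_N$, each clause being a disjunction of three literals, possibly repeated. We always take $N$ larger than a suitable absolute constant.

\subsection{Assumptions}

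The reduction below is unconditional. Its consequences rely on the hypothesis of Impagliazzo and Paturi \cite{IP}.

\begin{assumption}[ETH]\label{ass:ETH}
There is $\kappa>0$ such that no deterministic algorithm decides the satisfiability of formulas in time $O(2^{\kappa N})$.
\end{assumption}

\subsection{Encoding a formula in an image}

\begin{theorem}\label{thm:reduction}
From a formula in $N$ variables, one can compute in time $2^{O(\sqrt N\log N)}$ a rational $\epsilon>0$ and a nonzero polygonal image $a$, with $\norm{a}\le 20$ and $\int_\Omega a=0$, such that:
\begin{itemize}
\item[(U)] if the formula is unsatisfiable, then $\sprod{a,u}\le\TV{u}$ for all $u\in BV(\Omega)$;
\item[(S)] if it is satisfiable, then some set $E$ has $P(E)\le2$ and $\int_E a\ge P(E)+2\epsilon$.
\end{itemize}
\end{theorem}

The proof has three steps. We give the first one in full here. The other two rest on Propositions \ref{prop:slab} and \ref{prop:image}, which are proved in Section \ref{sec:proofs}.

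\paragraph{Step 1: from a formula to a trigonometric polynomial.}
Let $p_1<\dots<p_N$ be the first $N$ primes above $40N^2$, so that $p_N=O(N^2)$. Let $M=64\,p_1\cdots p_N$. Attach the function $2-2\cos(Mx/p_i)$ to the literal $z_i$, and $2+2\cos(Mx/p_i)$ to its negation. Let $U(x)$ be the sum, over the clauses, of the product of the three functions attached to the clause.

Suppose that the formula is unsatisfiable. Given $x$, declare $z_i$ true when $\cos(Mx/p_i)\ge0$. Some clause has three false literals, whose functions are all at least $2$ at $x$. Hence
\begin{equation}\label{eq:unsat}
 U\ge8\quad\text{on }\R .
\end{equation}

Suppose instead that there is a satisfying assignment. By the Chinese remainder theorem, some integer $k$ is congruent modulo each $p_i$ to $0$ if $z_i$ is true, and to $(p_i-1)/2$ otherwise. At $x=2\pi k/M$, the function of every true literal is at most $10/p_1^2$. Thus $U(x)\le 8N^3\cdot160/p_1^2\le1$. Since $U$ has period $2\pi/64<0.1$,
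\begin{equation}\label{eq:sat}
 U(x^*)\le1\quad\text{for some }x^*\in[0.45,0.55].
\end{equation}

Expanding the products writes $U$ as a sum of at most $512N^3$ terms $\pm\cos(Fx)$, with integers $0\le F\le M=2^{O(N\log N)}$. Each nonzero $F$ divides $Mj$ for some integer $1\le j\le3p_N^2$. So the frequencies are huge, but their prime factors are $O(N^4)$.

\paragraph{Step 2: from the polynomial to a layered medium.}
For nearly vertical curves $x=\gamma(t)$, the energy $P(E)-\int_Ea$ reduces after rescaling to
\begin{equation}\label{eq:cost}
 \int\Big(\frac1{4\gamma'}+\rho(t,\gamma)\,\gamma'\Big)\,dt ,
\end{equation}
where $\rho$ is a rescaled primitive of $-a$ in $t$. The Hamilton--Jacobi equation of \eqref{eq:cost} is $\psi_t=\sqrt{\rho-\psi_x}$. We use it only through the following definition.

\begin{definition}\label{def:carry}
A \emph{slab} of width $w$ is a positive, continuous, piecewise affine function $\rho$ on $[0,w]\times[0,1]$, with rational data, equal to $1$ for $t\in\{0,w\}$. A \emph{signal} is an element of $C^1([0,1])$.

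The slab \emph{carries} the signal $S$ to the signal $\tilde S$, with \emph{error} $\E$ and \emph{drift} $\mathcal D$, if there is a continuous function $\psi$ on $[0,w]\times[0,1]$ such that:
\begin{itemize}
\item $\psi$ is $C^1$ on each closed strip of a finite subdivision into vertical strips;
\item $\psi(0,\cdot)=S$, and $\psi(w,\cdot)-\tilde S$ is a constant in $[-\E,\E]$;
\item $0<\rho-\psi_x\le4$, and $R=\sqrt{\rho-\psi_x}$ satisfies
\[
 0\le\psi_t\le R,\qquad \int_0^w\max_x(R-\psi_t)\,dt\le\E,\qquad \int_0^w\max_x\frac1R\,dt\le\mathcal D .
\]
\end{itemize}
\end{definition}

Adding the same constant to $S$ and $\tilde S$ changes nothing. Consequently slabs can be placed side by side, and their errors and drifts add up.

\begin{proposition}\label{prop:slab}
In time $2^{O(\sqrt N\log N)}$ one can compute a rational $c$, a power of four $\alpha$ with
\begin{equation}\label{eq:alpha}
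 \sqrt\alpha\,(100+\norm{U}+\norm{U'})\le1,
\end{equation}
and a slab which carries $0$ to $\alpha U+c$ with error $\alpha/10$ and drift $1/100$.
\end{proposition}

The point is that the number of pieces of this slab is far smaller than the degree of $U$.

\paragraph{Step 3: from the medium to an image.}
It remains to return to the true total variation, and to control all functions of $BV(\Omega)$ rather than graphs only.

\begin{proposition}\label{prop:image}
From the output of Proposition \ref{prop:slab}, one can compute in polynomial time a rational $\epsilon>0$ and a nonzero polygonal image $a$, with $\norm a\le20$ and $\int_\Omega a=0$, such that \eqref{eq:unsat} implies the conclusion of (U), and \eqref{eq:sat} implies the conclusion of (S).
\end{proposition}

Theorem \ref{thm:reduction} follows by combining the three steps.

\subsection{Hardness of the numerical resolution}

\begin{theorem}\label{thm:hard}
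Under Assumption \ref{ass:ETH}, there is $c_0>0$ such that no deterministic algorithm performs any of the following tasks in time
\[
 O\big(n^{c_0\log n/(\log\log n)^2}\big)
\]
on inputs of size $n$. The input consists of a nonzero polygonal image $a$, with $\norm a\le20$ and zero mean, and of a positive rational $\delta$ or $\nu$.
\begin{enumerate}
\item Compute $v(a)=\min\{\TV{u}:\sprod{a,u}=1\}$ within $\delta$.
\item Compute a polygonal image at $L^1$ distance at most $1/50$ from some minimizer of $\TV{u}+\nu\,|\sprod{a,u}-1|$.
\item Compute $\min_u\TV{u}+\frac12\norm{u-a}_{L^2}^2$ within $\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The three examples below show that each task decides the alternative of Theorem \ref{thm:reduction}, with polynomial overhead, on an input of size $n\le2^{O(\sqrt N\log N)}$. For such inputs the stated running time is $O(2^{Cc_0N})$, with $C$ an absolute constant. This contradicts Assumption \ref{ass:ETH} when $c_0$ is small.
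\end{proof}

Without any assumption, the same argument shows that a polynomial time algorithm for one of these tasks would solve 3-SAT in time $2^{O(\sqrt N\log N)}$.

\subsubsection{Example 1: one exact measurement}

The minimum $v(a)$ is attained, by compactness in $BV(\Omega)$ modulo constants. By the coarea formula, it is the value of the weighted Cheeger problem $\inf_E P(E)/|\int_Ea|$. In case (U) we have $v(a)\ge1$. In case (S),
\[
 v(a)\le \frac{P(E)}{P(E)+2\epsilon}\le\frac1{1+\epsilon}.
\]
The accuracy $\delta=\epsilon/(3+3\epsilon)$ separates the two cases.

\subsubsection{Example 2: locating an exact solution}

Take $\nu=1/(1+\epsilon/2)$. The least energy under the constraint $\sprod{a,u}=y$ is $v(a)|y|+\nu|y-1|$. Hence every minimizer $\hat u$ has $\sprod{a,\hat u}=0$ in case (U), and $\sprod{a,\hat u}=1$ in case (S). If $\norm{u-\hat u}_{L^1}\le1/50$, then $|\sprod{a,u-\hat u}|\le2/5$. So $\sprod{a,u}$ tells which case holds.

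\subsubsection{Example 3: denoising and local averages}

Let $\Pi$ be either the identity or the operator which averages over each triangle of $a$. The first choice is the Rudin--Osher--Fatemi model. The second is \eqref{eq:main} with local averages as measurements and a least squares data term. For both,
\[
 \TV{u}+\tfrac12\norm{\Pi u-a}_{L^2}^2
 =\tfrac12\norm a_{L^2}^2+\big(\TV{u}-\sprod{a,u}\big)+\tfrac12\norm{\Pi u}_{L^2}^2 .
\]
In case (U) the minimum is $\frac12\norm a_{L^2}^2$, attained at $u=0$. In case (S) the function $u=2\epsilon\mathbf 1_E$ lowers this value by at least $2\epsilon^2$. So $\delta=\epsilon^2/2$ separates the cases. It is therefore hard even to decide whether the denoised image is zero.

\begin{remark}
The results hold on $]0,1[^d$ for every fixed $d\ge2$. Extend $a$ and $E$ as cylinders, and apply (U) on each planar slice.
\end{remark}

\subsubsection{An uncovered case: uniform pixel grids}

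Our images are bounded, but some of their triangles are extremely thin. The theorems say nothing about measurement functions that are constant on a uniform grid of polynomial size, or about trigonometric polynomials of moderate degree.

\section{Proofs}\label{sec:proofs}

Throughout, tolerances $\eta$ and amplitudes $\alpha$ are negative powers of two, and phases are rational multiples of $\pi$.

\subsection{Elementary slabs}

The first slab discards a small remainder.

\begin{lemma}\label{lem:flat}
Let $\zeta>0$ be rational. If $\norm{\tilde S-S}\le\zeta$ and $\norm{S'},\norm{\tilde S'}\le1/2$, then the slab $\rho=1$ of width $4\zeta$ carries $S$ to $\tilde S$ with error $5\zeta$ and drift $6\zeta$.
\end{lemma}

\begin{proof}
Take $\psi=S+\frac t{4\zeta}(\tilde S-S+\zeta)$. Then $0\le\psi_t\le1/2$ and $|\psi_x|\le1/2$, so that $0.7\le R\le1.25$.
\end{proof}

The second slab adds to the signal a nonlinear function of its derivative.

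\begin{lemma}\label{lem:layer}
Let $\ell>0$, $\rho_0\in]0,1]$ and $\delta\in]0,1/4]$ be rational, and let $\mu=\ell\sqrt{\rho_0}$. There is a slab with three pieces, depending only on these numbers, with the following property. If two signals $S$ and $g$ satisfy
\begin{equation}\label{eq:layer}
 \norm g\le1/2,\qquad \norm{S'-\rho_0g}+\mu\norm{g'}\le\delta\rho_0 ,
\end{equation}
then it carries $S$ to $S+\mu\sqrt{1-g}$ with error $6\mu\delta$ and drift $3\mu/\rho_0$.
\end{lemma}

\begin{proof}
The slab does not depend on $x$. It consists of a plateau $\rho=\rho_0$ of width $\ell$, joined to the value $1$ by two affine ramps, each of width $\ell\rho_0\delta\le\mu\delta$.

On the plateau, with $t\in[0,\ell]$, take $\psi=S+t\sqrt{\rho_0}\,(\sqrt{1-g}-\delta)$. Since $|(\sqrt{1-g})'|\le|g'|$, condition \eqref{eq:layer} gives $|\psi_x/\rho_0-g|\le\delta$. In particular $|\psi_x|\le3\rho_0/4$. The square root is $1$-Lipschitz on $[1/4,\infty[$, hence
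\[
 \big|R/\sqrt{\rho_0}-\sqrt{1-g}\big|\le\delta,\qquad R\ge\sqrt{\rho_0}/2 .
\]
Thus $0\le\psi_t\le R$. The plateau contributes at most $2\mu\delta$ to the error integral and $2\mu/\rho_0$ to the drift.

On the ramps, take $\psi_t=0$. There $\sqrt{\rho_0}/2\le R\le2$, so each ramp contributes at most $2\mu\delta$ to either integral. The final value of $\psi$ is $S+\mu\sqrt{1-g}-\mu\delta$.
\end{proof}

We now name the object that will be constructed recursively.

\begin{definition}
An \emph{$(F,\eta,\alpha)$-source} with phase $\varphi$ is a slab, given together with a rational $c$, which carries every signal $S$ with $\norm{S'}\le\alpha/\eta$ to
\[
 S+\alpha\cos(Fx-\varphi)+c
\]
with error $\eta\alpha$ and drift $\eta$.
\end{definition}

Sources of frequency one are the only place where our slabs depend on $x$.

\begin{lemma}\label{lem:base}
Let $\eta=2^{-K}$, with $K$ larger than an absolute constant, and let $\alpha\le2^{-K^3}$. For every phase $\varphi$ there is a $(1,\eta,\alpha)$-source with $O(K)$ pieces. It is computable in time polynomial in the sizes of $\alpha$ and $\varphi$.
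\end{lemma}

\begin{proof}
We first construct a slab $\varrho$ of width $L\le2^{O(K^2)}$, with $O(K)$ pieces, such that $1\le\varrho\le9/4$, $|\varrho_x|\le1$ and
\begin{equation}\label{eq:W}
 W(x):=\int_0^L\sqrt{\varrho(t,x)}\,dt=\cos(x-\varphi)+\text{const}+O(\eta^2).
\end{equation}

Let $y:[0,1]\to[5/4,7/4]$ be affine. Consider the peak $\max(1,y(x)-|t|)$ on $|t|\le1$, and the notch $\min(9/4,\,y(x)+|t|,\,4-|t|)$ on $|t|\le3$. Up to additive constants, the integrals in $t$ of their square roots are respectively
\[
 \tfrac43y^{3/2}-2y\qquad\text{and}\qquad-\tfrac43y^{3/2}+3y .
\]
Stretching a slab horizontally multiplies its integral by a positive number, and juxtaposition adds the integrals. A peak and a notch with $y=3/2\pm x/4$ together give $\pm x/4$, which lets us cancel any linear term. Up to a constant, we can therefore realize every linear combination of $K$ functions $y^{3/2}$, with coefficients of either sign, using $O(K)$ pieces.

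Let $G(y)=y^{3/2}$ and $h=\eta^2$. For $1\le k\le K$, the mean value theorem for finite differences gives some $\xi\in[3/2,3/2+kh]$ with
\[
 \frac1{h^kG^{(k)}(3/2)}\sum_{j=0}^k(-1)^{k-j}\binom kjG(3/2+jhx)
 =x^k\,\frac{G^{(k)}(\xi)}{G^{(k)}(3/2)}=x^k+O(k^2h).
\]
Moreover $|G^{(k)}(3/2)|\ge2^{-k-1}$. Substitute these expressions in the Taylor polynomial of degree $K$ of $\cos(x-\varphi)$. This approximates the cosine within $O(\eta^2)$ by a combination of the functions $G(3/2+jhx)$, $0\le j\le K$, with coefficients bounded by $2^{O(K^2)}$. Rounding the stretching factors to multiples of $\eta^3$ yields \eqref{eq:W}.

Now let $\rho(t,x)=\varrho(t/\alpha,x)$, let $B=\alpha/\eta+\alpha L$, and set
\[
 \psi(t,x)=S(x)+\int_0^t\sqrt{\rho(t',x)}\,dt'-Bt .
\]
This function is $C^1$, because no break line of $\rho$ is horizontal. We have $|\psi_x|\le B\le1/2$, hence $|R-\sqrt\rho|\le B$. So $\rho$ carries $S$ to $S+\alpha W$ with error $2B\alpha L\le\eta^2\alpha$ and drift $2\alpha L\le\eta^2$. Lemma \ref{lem:flat}, with $\zeta=O(\eta^2\alpha)$, then removes the remainder in \eqref{eq:W} and replaces the constant by a rational one.
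\end{proof}

\subsection{Multiplying the frequency}

Applied to a sinusoidal signal, Lemma \ref{lem:layer} creates all harmonics, and we want to keep only the $d$-th. Averaging over $d$ equally spaced phases would remove the lower ones. But each phase costs two sources, so this would gain nothing. The next lemma uses only $O(\log d)$ phases, at the price of many layers for each of them. The weights must be nonnegative, since they will be widths.

\begin{lemma}\label{lem:harmonics}
Let $d\ge2$ be an integer and $\eta\le2^{-100d^3}$. In time polynomial in $\log(1/\eta)$, one can compute a rational $c$ and at most $8d$ triples $(\mu_j,s_j,\phi_j)$ such that
\[
 \Big|\sum_j\mu_j\sqrt{1-s_j\cos(\theta-\phi_j)}-c-\cos(d\theta)\Big|\le\eta\qquad\text{for all }\theta\in\R .
\]
Here $\mu_j\ge0$ and $\sum_j\mu_j\le\eta^{-3}$. The $s_j$ are powers of two in $[\eta,1/2]$, and the phases $\phi_j$ take at most $4\log(4d)$ distinct values.
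\end{lemma}

\begin{proof}
We have $\sqrt{1-z}=1-\sum_{n\ge1}c_nz^n$, with $c_n\ge4^{-n}$ and $\sum_nc_n=1$. The cosine coefficients of $\cos^n\theta$ are nonnegative and sum to $1$, and the top one is $2^{1-n}$. Hence, for $0<s\le1/2$,
\begin{equation}\label{eq:bk}
 \sqrt{1-s\cos\theta}=b_0(s)-\sum_{k\ge1}b_k(s)\cos k\theta,\qquad (s/8)^k\le b_k(s)\le s^k .
\end{equation}

Let $\Lambda=8^{2d+2}\le2^{9d}$, and let $r$ be the largest power of two with $r^d\le\eta^2$. For $1\le k\le2d$, put
\[
 s_k=r\Lambda^{2k}\in[\eta,1/2],\qquad m_k=r^{-k}\Lambda^{-k^2}\ge1 .
\]
For a series $f=\sum_{k\ge0}\mathrm{Re}(f_ke^{ik\theta})$, define the seminorm $[f]=\sum_{k=1}^{2d}m_k|f_k|$.

In this seminorm, the function $f_{k,\phi}=\sqrt{1-s_k\cos(\theta-\phi)}$ is close to a pure $k$-th harmonic. Indeed $m_ls_k^l=\Lambda^{k^2-(k-l)^2}$. By \eqref{eq:bk}, the $k$-th harmonic of $f_{k,\phi}$ has seminorm
\[
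 q_k:=m_kb_k(s_k)\ge8^{-2d}\Lambda^{k^2}\ge1,
\]
whereas all its other harmonics together have seminorm at most $4\Lambda^{k^2-1}\le q_k/16$.

Write $k=2^\nu k'$ with $k'$ odd, and allow for this $k$ the four phases $\phi=j\pi/2^{\nu+1}$, $0\le j\le3$. Then $e^{ik\phi}$ runs through $\{\pm1,\pm i\}$. The allowed phases depend only on $\nu$, so there are at most $4\log(4d)$ of them in total. There are $8d$ allowed pairs $(k,\phi)$.

Given $f$, split the real and imaginary parts of each $f_k$ into positive and negative parts. This produces weights $\mu_{k,\phi}\ge0$ such that, for each $1\le k\le2d$, the functions $\sum_\phi\mu_{k,\phi}f_{k,\phi}$ and $f$ have the same $k$-th harmonic. They satisfy
\[
 \sum_{k,\phi}\mu_{k,\phi}\,q_k\le2[f],\qquad \Big[f-\sum_{k,\phi}\mu_{k,\phi}f_{k,\phi}\Big]\le\frac{[f]}8 .
\]
Start from $f=\cos d\theta$, repeat the operation on the successive residuals, and add up the weights. The harmonics $1,\dots,2d$ of the residual tend to zero geometrically. The total weight is at most
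\[
 \tfrac{16}7m_d\le3r^{-d}\le3\cdot2^d\eta^{-2}\le\eta^{-3}.
\]
By \eqref{eq:bk}, the harmonics above $2d$ have total amplitude at most
\[
 3r^{-d}s_{2d}^{2d}=3r^d\Lambda^{8d^2}\le3\eta^2\,2^{72d^3}\le\eta/2 .
\]
All the numbers $m_k$ are at most $\eta^{-5}$. It therefore suffices to perform $O(\log(1/\eta))$ iterations with $O(\log(1/\eta))$ digits, and to take for $c$ a rounding of the constant term.
\end{proof}

\begin{lemma}\label{lem:multiply}
Let $d\ge2$ and $F\ge1$ be integers. Assume that $\eta\le2^{-50d^3}$, $dF\le1/(2\eta)$ and $\alpha\le\eta^{18}$. A $(dF,\eta,\alpha)$-source with any phase can be assembled, in polynomial time, from $O(d)$ additional pieces and at most $8\log(4d)$ sources with parameters $(F,\eta^{17},\alpha\eta^{-15})$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the required phase, and put
\[
 \theta=Fx-\varphi/d,\qquad \beta=\alpha\eta^{-15},\qquad \delta=\eta^8 .
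\]
Apply Lemma \ref{lem:harmonics} with tolerance $\eta^2$, so that $\sum_j\mu_j\le\eta^{-6}$ and $s_j\ge\eta^2$. Let $\rho_j=\beta F/s_j$, and note that $\beta\le\rho_j\le1$. Decrease each $\mu_j$ by at most $\eta^3$ so that $\ell_j=\alpha\mu_j/\sqrt{\rho_j}$ is a multiple of $\alpha\eta^3$, and omit the zero weights. The approximation in Lemma \ref{lem:harmonics} remains valid within $2\eta^2$.

For each distinct value $\phi$ of the phases $\phi_j$, juxtapose in this order:
\begin{enumerate}
\item an $(F,\eta^{17},\beta)$-source which adds $\beta\sin(\theta-\phi)$;
\item for every $j$ with $\phi_j=\phi$, the slab of Lemma \ref{lem:layer} with parameters $(\ell_j,\rho_j,\delta)$, used with $g_j=s_j\cos(\theta-\phi)$, which adds $\alpha\mu_j\sqrt{1-g_j}$;
\item an $(F,\eta^{17},\beta)$-source which adds $-\beta\sin(\theta-\phi)$.
\end{enumerate}

Let us check the hypotheses for an incoming signal with $\norm{S'}\le\alpha/\eta$. At the entrance of layer $j$, the signal is, up to a constant,
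\[
 S+\beta\sin(\theta-\phi)+\alpha\sum_{i\text{ before }j}\mu_i\sqrt{1-g_i}.
\]
The derivative of the second term is exactly $\rho_jg_j$. Hence the left-hand side of the second inequality in \eqref{eq:layer} is at most
\[
 \alpha/\eta+\alpha\eta^{-6}F\le\alpha\eta^{-7}=\delta\beta\le\delta\rho_j .
\]
At the entrance of each source, the derivative of the signal is bounded by $\beta F+\alpha\eta^{-7}\le\beta/\eta^{17}$, as required.

After the last phase, the signal is $S+\alpha\sum_j\mu_j\sqrt{1-g_j}$ plus a known rational constant. It is within $2\alpha\eta^2$ of $S+\alpha\cos(dFx-\varphi)+c$, for a known rational $c$ independent of $S$. Both signals have derivatives bounded by $1/2$, and we finish with Lemma \ref{lem:flat}.

Each source has error $\eta^{17}\beta=\alpha\eta^2$. The layers have total error at most $6\alpha\eta^{-6}\delta=6\alpha\eta^2$, and the last slab has error $10\alpha\eta^2$. The sum is at most $(8\log(4d)+16)\alpha\eta^2\le\alpha\eta$. Likewise the total drift is at most $8\log(4d)\eta^{17}+3\eta^9+12\alpha\eta^2\le\eta$.
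\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slab}]
Let $D=2^{\lceil\sqrt N\log N\rceil}$. The prime factors of each nonzero frequency $F$ of $U$ are smaller than $\sqrt D$. Grouping them greedily writes $F$ as a product of integers in $[2,D]$, all but one of which are at least $\sqrt D$. The number of factors is thus bounded by some $k=O(\log M/\log D)=O(\sqrt N)$. Put
\[
 K=17^kD^4,\qquad \eta_0=2^{-D^4},\qquad \alpha=\alpha_0=2^{-K^4},
\]
and define $\eta_{j+1}=\eta_j^{17}$ and $\alpha_{j+1}=\alpha_j\eta_j^{-15}$. For $j\le k$ we have $\eta_j\ge2^{-K}$ and, by induction,
\[
 \alpha_j\le\alpha/\eta_j\le2^{-K^3}\le\eta_j^{18}.
\]
Also $\eta_j\le2^{-50D^3}$ and $M\le1/(2\eta_j)$. We may therefore apply Lemma \ref{lem:multiply} once for each factor of $F$, and Lemma \ref{lem:base} at the bottom of the recursion. This gives an $(F,\eta_0,\alpha)$-source with phase $0$ or $\pi$.

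Juxtapose one such source for each nonconstant term $\pm\cos(Fx)$ of $U$. All intermediate signals have derivatives bounded by $512N^3M\alpha\le\alpha/\eta_0$. The resulting slab carries $0$ to $\alpha U+c$ for a known rational $c$. Its error is at most $512N^3\eta_0\alpha\le\alpha/10$, and its drift is at most $512N^3\eta_0\le1/100$. Condition \eqref{eq:alpha} holds because $\norm U+\norm{U'}\le1024N^3M$.

Each recursion tree has $(O(\log D))^k=2^{O(\sqrt N\log N)}$ nodes. Each node contributes $O(D+K)$ pieces, whose vertices and nodal values are dyadic rationals computed in time $K^{O(1)}$. As $K=2^{O(\sqrt N\log N)}$, the time bound follows.
\end{proof}

\subsection{From slabs to images}

\begin{proof}[Proof of Proposition \ref{prop:image}]
\textbf{The image.} Let $\rho$ be the given slab, let $w$ be its width, and let $\psi$ and $R$ be as in Definition \ref{def:carry}. Extend $\rho$ by the value $1$ up to the width $w_1=w+\sqrt\alpha$. Let $\lambda$ be the largest power of two such that
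\[
 \lambda\le\alpha,\qquad \lambda\,(w_1+|c|+\norm{\rho_t})\le1/100 .
\]
Put $\epsilon=\lambda^2\alpha$, $t_1=1/20$ and $J=[t_1,t_1+\lambda w_1]$. Define
\[
 \omega(t,x)=\begin{cases}
 1-2\lambda^2\rho\big((t-t_1)/\lambda,\,x\big)&\text{if }t\in J,\\
 (1-2\lambda^2)\max\big(0,\,1-20\,\mathrm{dist}(t,J)\big)&\text{if }t\in[0,1]\setminus J .
 \end{cases}
\]
This function is continuous and piecewise affine. It vanishes for $t\in\{0,1\}$, and $|\omega_t|\le20$. The number
\[
 \tau_0=\int_{[0,1]\setminus J}\sqrt{1-\omega^2}\,dt\ \ge\ 0.89+\frac\pi{40}\ \ge\ 0.9
\]
is an elementary integral. So we can compute in polynomial time a rational
\[
 \tau=\tau_0+2\lambda^2(c+\sqrt\alpha+\vartheta\alpha),\qquad\text{with }4\le\vartheta\le6 .
\]
Let $I=[1/3,2/3]$, and define
\[
 a_0(t,x)=\begin{cases}3\tau&\text{if }x>2/3,\\ \omega_t(t,x)&\text{if }x\in I,\\ -3\tau&\text{if }x<1/3,\end{cases}
 \qquad a=\frac{a_0}{1+\epsilon}.
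\]
After triangulating its pieces, $a$ is a nonzero polygonal image with zero mean and $\norm a\le20$.

\medskip\noindent
\textbf{A cut, when \eqref{eq:sat} holds.} Let $\gamma:[0,1]\to I$ be Lipschitz and let $E=\{x>\gamma(t)\}$. Integrating the derivative of $t\mapsto\int_{\gamma(t)}^{2/3}\omega\,dx$ gives
\begin{equation}\label{eq:graph}
 P(E)-\int_Ea_0=\int_0^1\Big(\sqrt{1+\gamma'^2}-\omega(t,\gamma)\gamma'\Big)dt-\tau .
\end{equation}

Solve $y'=1/(2R(t,y))$ backwards on $[0,w]$ from $y(w)=x^*$, using Peano's theorem on each strip. The bound on the drift keeps $y$ in $[0.44,0.55]$. Along this curve,
\[
 \frac1{4y'}+\rho y'=R+\psi_xy'=\frac d{dt}\psi(t,y(t))+(R-\psi_t).
\]
Its cost \eqref{eq:cost} is therefore at most $\psi(w,x^*)+\alpha/10\le c+1.2\,\alpha$. Extend $y$ to $[w,w_1]$ with slope $1/2$, which adds $\sqrt\alpha$ to the cost.

On $J$, set $\gamma(t)=y((t-t_1)/\lambda)$. Since $\sqrt{\lambda^2+y'^2}\le y'+\lambda^2/(2y')$, the contribution of $J$ to the integral in \eqref{eq:graph} is at most
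\[
 2\lambda^2\int_0^{w_1}\Big(\frac1{4y'}+\rho y'\Big)dt\le2\lambda^2(c+\sqrt\alpha+1.2\,\alpha).
\]
Outside $J$, continue $\gamma$ by $\gamma'=\omega/\sqrt{1-\omega^2}$. This part contributes exactly $\tau_0$, and $\gamma$ rises by at most $1/20$ on either side of $J$. Hence $\gamma$ is nondecreasing and stays in $I$, so that $P(E)\le2$. By \eqref{eq:graph} and $\vartheta\ge4$, we get $\int_Ea_0\ge P(E)+5\epsilon$. Dividing by $1+\epsilon$ gives $\int_Ea\ge P(E)+2\epsilon$.

\medskip\noindent
\textbf{A flow, when \eqref{eq:unsat} holds.} Now $\psi(w,\cdot)\ge c+7.9\,\alpha$. Extend $\psi$ to $[w,w_1]$, affinely in $t$, so that $\psi(w_1,\cdot)$ is the constant $c+\sqrt\alpha+\vartheta\alpha$. On this last strip, \eqref{eq:alpha} gives $|\psi_x|\le\sqrt\alpha$ and
\[
 0\le\psi_t\le1-\sqrt\alpha\le R=\sqrt{1-\psi_x}\le2 .
\]

Define a Lipschitz function $\Psi$ on $\overline\Omega$ by $\Psi(0,\cdot)=0$, by $\Psi_t=\sqrt{1-\omega^2}$ outside $J$, and by
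\[
 \Psi(t,x)=\Psi(t_1,x)+2\lambda^2\psi\big((t-t_1)/\lambda,\,x\big)\qquad\text{for }t\in J .
\]
Outside $J$ it does not depend on $x$, and $\Psi(1,\cdot)=\tau$. On $J$ we have $\omega+\Psi_x=1-2\lambda^2R^2$ and $0\le\Psi_t\le2\lambda R$. Thus, almost everywhere in $\Omega$,
\begin{equation}\label{eq:eikonal}
 0\le\Psi_t\le1,\qquad \Psi_t^2+(\omega+\Psi_x)^2\le1+64\lambda^4\le(1+\epsilon)^2 .
\end{equation}
In particular $0.9\le\tau_0\le\tau\le1$.

Let $\chi(x)=\min(1,3x,3-3x)$, and let $\bar x$ be the point of $I$ nearest to $x$. Put
\[
 \Theta(t,x)=\Psi(t,\bar x)-\tau t,\qquad Z=\min(1,2\chi)\,\Theta,\qquad
 \sigma=\big(-\omega\mathbf 1_I(x)-Z_x,\ \tau\chi+Z_t\big).
\]
The function $\Theta$ vanishes for $t\in\{0,1\}$ and satisfies $\Theta_t\le1-\tau$, so $|\Theta|\le0.1$. The function $Z$ is Lipschitz and vanishes on $\partial\Omega$. Since $a_0=\omega_t\mathbf 1_I-\tau\chi'$, integration by parts gives
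\[
 \int_\Omega a_0u=\int_\Omega\sigma\cdot\nabla u\qquad\text{for all }u\in C^\infty(\overline\Omega).
\]

It remains to bound $|\sigma|$, which we do in three zones.
\begin{itemize}
\item For $x\in I$, we have $\sigma=(-\omega-\Psi_x,\Psi_t)$, and $|\sigma|\le1+\epsilon$ by \eqref{eq:eikonal}.
\item Where $1/2<\chi<1$, we have $\sigma=\big(0,\Psi_t(t,\bar x)-(1-\chi)\tau\big)$, and $|\sigma|\le1$.
\item Where $\chi<1/2$, we have $\sigma=\big(\pm6\Theta,\ \chi\,(2\Psi_t(t,\bar x)-\tau)\big)$, and $|\sigma|^2\le0.6^2+0.55^2<1$.
\end{itemize}
Hence $\sprod{a,u}\le\TV{u}$ for all $u\in C^\infty(\overline\Omega)$. Every function in $BV(\Omega)$ is an $L^1$ limit of such functions with converging total variations \cite{AFP}. So the inequality holds on $BV(\Omega)$.
\end{proof}

\section{Conclusion \& Outlook}

Of the two results of \cite{FW}, the existence of sparse solutions survives the passage from signals to images. Under the exponential time hypothesis, their efficient exact computation does not. A single bounded, piecewise constant measurement function suffices for this, although a solution is then just an indicator function, up to scaling and an additive constant. The difficulty lies in selecting one level line among superpolynomially many almost optimal ones.

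We have not proved a matching upper bound. For parametric shortest paths, Carstensen's quasi-polynomial lower bound is matched by an upper bound of Gusfield \cite{Gusfield}, and a similar picture is plausible here. The other natural question concerns uniform pixel grids and low-pass Fourier measurements. Lemma \ref{lem:layer} relies on very thin layers, so these cases would need a different source of nonlinearity.

\end{document}
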